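# The Ceiling of Delta Learning: How Far Weak Teachers Can Take a Strong Student

Claude

*Autonomous unpublished manuscript*

## Abstract

Geng et al. (2025) showed that a model can be improved by preference tuning on the outputs of two weaker models. They asked what makes such a delta informative and how the approach can be scaled. We answer both questions for model families whose disagreements obey a scaling law. The smallest fraction of its risk that a student can retain after learning from all of its smaller siblings is exactly $e^{-K}$. Here $K$ is the relative entropy between a Cauchy law and a spectral measure that can be computed without labels. Repeated DPO approaches this ceiling, and no algorithm can guarantee more. For a class of smooth families that includes gradient flow and ridge regression, *sizes add*: models of sizes $t_1,\dots,t_k$ are together worth one model of size $\Theta(\|t\|_p)$, where $p$ depends only on the family. We also find the sharp asymptotic constant. Always preferring the larger model provably saturates, so unbounded gains require reversed pairs. In $d$-dimensional logistic regression, the optimal gain in effective size from $n$ pairs has order $(\log(n/d))^{1/p}$.

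## 1 Introduction

Once a large model has been trained, its smaller siblings seem to have nothing left to teach it. Geng et al. (2025) showed otherwise. They tuned an 8B model to prefer a 3B model's responses over a 1.5B model's, and matched a recipe built on much stronger supervisors. They also proved that, in logistic regression, this *delta learning* yields some improvement from one pair of randomly drawn teachers. However, their experiments show that gains level off and that some deltas hurt, and their theorem does not say where the limit lies. We therefore ask: how strong can a student become when no supervisor is stronger than the student itself?

In this paper, we determine the limit when the student and teachers come from one *scaling family*. This means that multiplying the sizes of any two models by $c$ multiplies their squared distance by $c^{-a}$. Size may stand for parameters, data or training time. We make no assumption on the architecture, and the models' errors may be strongly correlated.

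**One number measures how informative a family's deltas are.** The best possible risk is $e^{-K}$ times the student's initial risk, where $K$ is a relative entropy determined by the models' disagreements (Theorem 3.2). Families with identical learning curves can have any $K\in[0,\infty]$. At one extreme no delta helps. At the other, arbitrarily weak teachers drive the risk to zero.

**Deltas let the sizes of the teachers add up.** For smooth families, a finite pool is worth one model whose size is the $\ell^p$ norm of the pool's sizes (Theorem 4.1). For gradient flow, training times add. Collecting this gain has two costs. The preference labels must sometimes favor the *weaker* teacher (Theorem 4.2), and the number of pairs must grow exponentially in the number of teachers exploited (Theorem 5.1).

Overall, the accuracy of the teachers does not by itself limit delta learning. The limit depends on how their errors change with scale and how precisely that change can be measured. Each of our upper bounds comes with a matching lower bound.

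## 2 A Warm-up: Two Families with One Scaling Law

We first compare two ways of fitting a linear regression with a continuous spectrum.

**Setup.** The error of a model is a function $\xi(\lambda)$ of the eigenvalue, and its risk is $\int_0^\infty\xi^2\,d\lambda$. Spectral truncation leaves the error $\xi_t=\mathbf 1\{\lambda\le1/t\}$. Gradient flow run for time $t$ leaves $\xi_t=\sqrt2\,e^{-t\lambda}$, after normalization. Both have risk $1/t$. Tuning on a pair adds a multiple of $\xi_{\rm chosen}-\xi_{\rm rejected}$ to the student's error.

**Results.** Under truncation, every delta between smaller models is orthogonal to the student's error. Nothing can be gained.

Under gradient flow, $\langle\xi_t,\xi_{t'}\rangle=2/(t+t')$. Given distinct sizes with sum $Z$, define $w_j$ by the partial fraction expansion
$$\prod_j\frac{z-t_j}{z+t_j}=1-\sum_j\frac{2Zw_j}{z+t_j}.$$
Expanding at infinity gives $\sum_jw_j=1$. Setting $z=t_i$ gives $\langle\sum_jw_j\xi_{t_j},\xi_{t_i}\rangle=1/Z$ for every $i$. So $w$ is the best affine combination, and its risk is exactly $1/Z$.

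Take a student of size 8 and teachers of sizes 3 and 1.5. Moving toward either teacher hurts. The pair "3 over 1.5" brings the student to effective size about 8.5. The optimum is $8+3+1.5=12.5$, attained by
$$\xi_8+1.058\,(\xi_8-\xi_3)+0.526\,(\xi_{1.5}-\xi_3),$$
with rounded coefficients. The second pair prefers the weaker teacher. We now show that these observations are instances of general laws.

## 3 The Ceiling of Delta Learning

### 3.1 Problem Setup and Notation

**Preliminaries.** Fix a prompt distribution, a finite response set, and a reference distribution of full support on responses. We identify a policy $\pi$ with its log-probabilities $\theta(x,y)$, centered for each prompt under the reference distribution. Square-integrable policies form a real Hilbert space $H$. The *risk* of $\theta$ relative to the target $\theta^*$ is $R(\theta)=\|\theta-\theta^*\|^2$.

**Student and teachers.** A *scaling family* with exponent $a>0$ is a continuous curve $\theta_t=\theta^*+\xi_t$, $t>0$, such that
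$$\langle\xi_{ct},\xi_{ct'}\rangle=c^{-a}\langle\xi_t,\xi_{t'}\rangle\qquad\text{for all }c,t,t'>0.\tag{1}$$
Equivalently, $\theta_t\to\theta^*$ as $t\to\infty$ and $\|\theta_{ct}-\theta_{ct'}\|^2=c^{-a}\|\theta_t-\theta_{t'}\|^2$. We choose the unit of size so that $R_t:=R(\theta_t)=t^{-a}$, and we write $\gamma=a/2$.

By (1), the curve $X(u)=e^{\gamma u}\xi_{\exp u}$ is stationary (Lamperti, 1962). Hence
$$\langle X(u),X(0)\rangle=\int e^{i\omega u}\,d\mu(\omega)$$
for a symmetric probability measure $\mu$, which we call the *scale spectrum*. Let $S$ be the density of its absolutely continuous part. Every symmetric $\mu$ occurs: take $\xi_t(\omega)=t^{-\gamma-i\omega}$ in $L^2(\mu)$, regarded as a real Hilbert space.

**Delta learning procedure.** A *pool* is a set $\mathcal T$ of sizes that includes the student's. A round draws chosen and rejected responses independently from two pool members $\pi_+,\pi_-$. It then minimizes the population DPO loss (Rafailov et al., 2023), with the current policy as reference. The minimizer is proportional to $\pi_{\rm ref}\,(\pi_+/\pi_-)^{1/\beta}$ (Pan et al., 2025). A round is therefore the update
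$$\theta\leftarrow\theta+\eta\,(\theta_{t^+}-\theta_{t^-}),\qquad\eta=1/\beta>0.\tag{2}$$
Either member may supply the chosen responses. Define
$$R^*(\mathcal T)=\inf\Big\{\Big\|\sum_{t\in\mathcal T}w_t\xi_t\Big\|^2:\ w\text{ finitely supported},\ \sum_tw_t=1\Big\}.\tag{3}$$

**Proposition 3.1.** *The infimum of the risks reachable in finitely many rounds is $R^*(\mathcal T)$. Conversely, consider any randomized algorithm that is given the pool's models and all the inner products (1). There is a family consistent with this input on which its risk is at least $R^*(\mathcal T)$ with probability at least $1/2$.*

### 3.2 The Ceiling Is a Relative Entropy

Let $P$ be the Cauchy law with density $\gamma/(\pi(\gamma^2+\omega^2))$, and set
$$K=\mathrm{KL}(P\,\|\,\mu)\in[0,\infty].$$

**Theorem 3.2 (Ceiling of Delta Learning).** *For every scaling family and every $T>0$,*
$$R^*\big((0,T]\big)=e^{-K}R_T.$$
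*More generally, tune a student of size $Te^{\ell}$, $\ell\ge0$, using only pairs of teachers of size at most $T$. The infimum of the ratio of final to initial risk is $0$ if $K=\infty$. Otherwise it is*
$$\int_0^\ell g(r)^2\,dr+a\Big(\int_0^\infty g(\ell+r)e^{-\gamma r}\,dr\Big)^2,\tag{4}$$
*where $g$ is the moving-average kernel of $\mu$ (Lemma B.1).*

**Corollary 3.3.** *Deltas among models of size at most $T$ cannot improve $\theta_T$ if and only if $\langle\xi_t,\xi_{t'}\rangle=R_{\max(t,t')}$ for all $t,t'$. They can bring every member of the family arbitrarily close to zero risk if and only if $\int\log S\,dP=-\infty$.*

*Remark 3.1.* The distances between models of size at most $T$ determine $a$. By scaling, they then determine all distances, and hence $\mu$. So neither $K$ nor the best schedule requires ground-truth labels.

*Remark 3.2.* The learning curve says nothing about $K$. If $\mu$ is Cauchy with scale $\gamma'$, then $e^{-K}=4\gamma\gamma'/(\gamma+\gamma')^2$, which takes every value in $(0,1]$. Gradient flow has $K=\infty$.

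**Proof sketch of Theorem 3.2.** The teachers span the past of the stationary curve $X$, and their deltas miss at most one direction in that span. Classical prediction theory decides whether this direction exists and identifies it. See Appendix B for full proofs of all results.

## 4 Analysis

When $K=\infty$, the question is how quickly the risk can be reduced. We say that a family has *order* $p>0$ if $\mu$ has a density $S$ and, for some $C$ and $q$,
$$C^{-1}(1+|\omega|)^{-q}\le S(\omega)\,e^{\pi|\omega|/p}\le C(1+|\omega|)^{q}.$$

For example, suppose $\xi_t(\lambda)\propto\psi(t\lambda)$ in $L^2(\lambda^{a-1}d\lambda)$. Plancherel's theorem gives $S\propto|\int_0^\infty\psi(\lambda)\lambda^{\gamma+i\omega-1}d\lambda|^2$.

- Gradient flow has $\psi(\lambda)=e^{-\lambda}$. Then $S\propto|\Gamma(\gamma+i\omega)|^2$ and $p=1$.
- Ridge regression with penalty $1/t$ and $a<2$ has $\psi(\lambda)=1/(1+\lambda)$. Then $S\propto|\sin\pi(\gamma+i\omega)|^{-2}$ and $p=1/2$.

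From now on the family has order $p$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the family unless stated otherwise.

### 4.1 How much is a finite pool of teachers worth?

**Theorem 4.1 (Sizes Add).** *Uniformly over all finite pools $\mathcal T=\{t_1,\dots,t_k\}$ of distinct sizes,*
$$R^*(\mathcal T)\asymp\|t\|_p^{-a},\qquad\|t\|_p=\Big(\sum_jt_j^p\Big)^{1/p}.$$
*Along any sequence of pools with $\max_jt_j/\|t\|_p\to0$,*
$$\|t\|_p^{a}\,R^*(\mathcal T)\longrightarrow\Gamma\Big(1+\frac ap\Big)\exp\int\log\frac{S}{S_{a,p}}\,dP,$$
*where $S_{a,p}$ is the probability density with Fourier transform $\cosh(pu/2)^{-a/p}$.*

*Remark 4.1.* The constants do not depend on the number or spacing of the teachers. In particular, a countable pool has $R^*=0$ exactly when $\sum_jt_j^p=\infty$. The weights that give the uniform upper bound are explicit and depend only on $p$ and the sizes.

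**Proof sketch.** For $p=1$, we encode the pool in the rational function $b(\zeta)=\prod_j(1-t_j\zeta)/(1+t_j\zeta)$. The poles of $1/b$ supply good weights. The zeros of $b$ supply a short vector whose inner product with every $\xi_{t_j}$ is one, and this certifies a lower bound. The estimates depend on the pool only through $\sum_jt_j$. For large pools $b$ tends to an exponential, and Theorem 3.2 shows that the two limiting bounds coincide.

### 4.2 Can the model size heuristic keep improving a student?

Geng et al. label the larger model's response as chosen. Consider a finite schedule of rounds (2) that starts at $\theta_T$ and uses sizes at most $T$. Its *orientation* is
$$m(t)=\sum_i\eta_i\big(\mathbf 1\{t_i^+>t\}-\mathbf 1\{t_i^->t\}\big),\qquad0<t<T.$$
This is the net preference for models above size $t$ over models below it. The size heuristic forces $m\ge0$.

**Theorem 4.2 (Reversals Are Necessary).** *Among schedules whose orientation changes sign at most $J$ times, the infimum of the final risk is $\asymp R_T\,(J+1)^{-a/p}$.*

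Taking $J=0$, **the size heuristic gains at most a constant factor, however many teachers and rounds it uses**. The same teachers suffice to approach zero risk once reversed pairs are allowed.

### 4.3 What if each teacher has errors of its own?

Separately trained models do not lie exactly on a smooth curve. To model this, give model $j$ the error $\xi_{t_j}+\nu_j$. The $\nu_j$ are orthogonal to one another and to all $\xi_t$, and $\|\nu_j\|^2=\sigma^2R_{t_j}$. Sizes may repeat.

**Theorem 4.3.** *Fix $\sigma>0$. The infimum of (3), with these errors, over pools of $k\ge2$ models of size at most $T$ is $\asymp R_T(\log k)^{-a/p}$. The constants may depend on $\sigma$.*

Thus the gain stays unbounded even when a constant fraction of each model's risk is unrelated to the other models.

## 5 The Sample Cost in Logistic Regression

### 5.1 Problem Setup and Notation

We adopt the setting of Geng et al. Inputs are $x\sim\mathcal N(0,I_d)$, the target $\theta^*$ is a unit vector, and teacher $\theta_j$ gives the label $y_j=\mathbf 1\{\langle\theta_j,x\rangle\ge0\}$. An SGD step on their preference loss is
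$$\theta\leftarrow\theta+\eta\,(y_{\rm chosen}-y_{\rm rejected})\,x.$$
The 0-1 loss is $\angle(\theta,\theta^*)/\pi$. In this section the risk is $R(\theta)=\tan^2\angle(\theta,\theta^*)$, taken to be infinite unless the angle is acute.

Fix sizes $t_1<\dots<t_k=T$ with $R_T\le1$. A *realization* of this pool consists of $\theta^*$ and vectors $\xi_1,\dots,\xi_k\perp\theta^*$ in $\mathbb R^d$ that have the family's inner products. Its models are the unit vectors
$$\theta_j=\alpha_j(\theta^*+\xi_j),\qquad\alpha_j=(1+R_{t_j})^{-1/2},$$
so that $R(\theta_j)=R_{t_j}$. The student is $\theta_k$. We also allow the chance-level teacher $\theta_0=0$, whose label is constant.

### 5.2 Effective Size Grows Polylogarithmically

**Theorem 5.1.**

*(a) For every $k\ge1$ there is a pool of $k$ sizes with the following property. Let $\delta\in(0,1)$ and $n\ge C^kd/(\delta R_T)$. A fixed schedule of at most $n$ SGD steps achieves, on every realization and with probability at least $1-\delta$,*
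$$R\le C\,R_T\,k^{-a/p}.$$

*(b) Take any pool of $k$ sizes and any $d\ge2k+2$. Suppose a learner knows the family's inner products and the student's weights. In each of $n$ steps it adaptively selects two teachers, and then sees a fresh $x$ with their labels. On some realization, with probability at least $1/3$, its output satisfies*
$$R\ge c\,R_T\,\min\{k,\ \log(2+n/d)\}^{-a/p}.$$

*Remark 5.1.* Suppose $n/d\ge\max\{C,R_T^{-2}\}$ and $d\ge C\log n$. Take $k=\lfloor c\log(n/d)\rfloor$ and $\delta=(d/n)^{1/4}$ in (a). The two bounds then match, and the optimal effective size has order $T(\log(n/d))^{1/p}$. So the simple loss of Geng et al., with suitable pairs and step sizes, is optimal among all algorithms up to constants.

## 6 Related Work

**Learning from deltas.** Geng et al. (2025) prove a gain from one pair under an alignment condition, which they verify for independent random teachers. Pan et al. (2025) derive the DPO solution behind (2). Lee et al. (2026) study empirically which differences between responses drive learning. Sun et al. (2026) obtain further gains by merging several deltas. To our knowledge, no earlier work determines the total gain available from a model family.

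**Weak-to-strong generalization.** Following Burns et al. (2023), several theories explain how a student's representation or regularization filters a teacher's errors (Charikar et al., 2024; Wu et al., 2026). Our learner has no such side information. The quadratic program (3) goes back to forecast combination (Bates and Granger, 1969). Li and Cai (2026) show that the best weighting of general weak supervisors is not identifiable without labels, and they give structural conditions under which it is. The scaling law (1) is a different condition of this kind.

**Extrapolation across scales.** Chang et al. (2024) interpret contrastive decoding (Li et al., 2023) as extrapolation to a larger model. Bach (2021) applies Richardson extrapolation to iterations and regularization. Oates et al. (2024) study its Gaussian process version, which also leads to (3). Our contribution is to evaluate the optimum for all scaling families, and for arbitrary finite pools in families of order $p$.

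**Classical tools.** Theorem 3.2 is obtained by reduction to the prediction theory of Szegő, Kolmogorov and Krein. The identity in Section 2 is a classical property of Cauchy matrices and Müntz–Legendre polynomials (Borwein et al., 1994). The sum $\sum_jt_j$ also governs Newman's (1976) inequality for exponential sums, and we borrow his idea of integrating against a Blaschke product. Those results on sums concern pure exponentials. Theorem 4.1 needs only the decay rate of the scale spectrum.

## 7 Conclusion

We have shown that, within a scaling family, the value of weak deltas is a relative entropy. For smooth families, delta learning pools the sizes of its teachers, provided that some pairs are reversed and enough data is available. Two experiments suggest themselves. One is to measure the scale spectra of real model suites. The other is to test whether a reversed third teacher improves on the usual weak-over-weaker recipe.

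## A Limitations

Assumption (1) is stronger than a scaling law for the loss, and we have not tested it on language models. The student must belong to the same family as its teachers. Risk is measured against the family's limit, so a bias shared by all sizes is not removed. Sections 3 and 4 concern squared error in log-probabilities and exact DPO minimizers. Finite samples are treated only in logistic regression. The lower bounds apply to learners with no information about the target beyond the pool and its scaling law.

## B Full Proofs

### B.1 Additional Preliminaries

Let $H_u$ be the closed span of $\{X(r):r\le u\}$, and let $H_{-\infty}=\bigcap_uH_u$.

**Lemma B.1** (Kolmogorov–Krein; Doob, 1953, Ch. XII; Dym and McKean, 1976, Ch. 4). *If $\int\log S\,dP=-\infty$, then $H_u$ does not depend on $u$. Otherwise there are an isometry $I:L^2(\mathbb R)\to H_{-\infty}^\perp$ and a real $g\in L^2(\mathbb R)$ supported on $[0,\infty)$ such that*
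$$H_u=H_{-\infty}\oplus I\,L^2(-\infty,u],\qquad X(u)-I\,g(u-\cdot)\in H_{-\infty}.$$
*The Laplace transform $\hat g$ is outer, with $|\hat g(i\omega)|^2=2\pi S(\omega)$. In particular, $\hat g(\gamma)^2=2\pi\exp\int\log S\,dP$.*

Inside integrals over $\omega$, we write $s=\gamma+i\omega$. Suppose $f$ is analytic and zero-free on $\operatorname{Re}s\le\gamma$, and $|f|^{\pm1}$ grow at most polynomially there. Poisson's formula for this half-plane gives
$$\int\log|f(s)|\,dP=\log|f(0)|.\tag{5}$$
Taking $f(s)=2\gamma-s$ yields $\int\log|s|^2dP=\log(4\gamma^2)$. Therefore
$$e^{-K}=\mathcal S(S),\qquad\text{where }\ \mathcal S(W):=4\pi\gamma\exp\int\log W\,dP.\tag{6}$$
Finally, the definition of $\mu$ gives, for real weights,
$$\Big\|\sum_jw_j\xi_{t_j}\Big\|^2=\int|F(s)|^2d\mu,\qquad F(s)=\sum_jw_jt_j^{-s}.\tag{7}$$

### B.2 Full Proofs of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** Sequences of updates (2) reach exactly the finite affine combinations of pool members. This proves the first claim.

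Let $z$ be the point of least norm in the closed affine hull of $\{\xi_t:t\in\mathcal T\}$. Then $\|z\|^2=R^*(\mathcal T)$, and we may assume $z\ne0$. The hyperplane $\{\theta:\langle\theta-\theta^*,z\rangle=\|z\|^2\}$ contains the pool. Reflecting the family in this hyperplane preserves the pool and the inner products (1), and moves the target to $\theta^*+2z$. The open balls of radius $\|z\|$ around the two targets are disjoint. So the algorithm misses one of them with probability at least $1/2$. ∎

**Proof of Theorem 3.2.** By scaling, take $T=1$. Let $V\subseteq H_0$ be the closed span of the deltas $\xi_t-\xi_{t'}$ with $t,t'\le1$. The ratio to be computed is $\operatorname{dist}(X(\ell),V)^2$.

A vector $v\in H_0$ is orthogonal to $V$ exactly when $\langle v,X(u)\rangle$ is a constant multiple of $e^{\gamma u}$ on $u\le0$. The constant determines $v$, so $H_0\ominus V$ has dimension at most one.

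Suppose $K=\infty$. By Lemma B.1, $H_0$ contains every $X(u)$. So $UX(u)=X(u+1)$ defines a unitary operator on $H_0$. For $v\in H_0\ominus V$ and $u\le0$,
$$\langle Uv,X(u)\rangle=\langle v,X(u-1)\rangle=e^{-\gamma}\langle v,X(u)\rangle.$$
Hence $Uv=e^{-\gamma}v$, which forces $v=0$. Thus $V=H_0$ and the distance is zero.

Suppose $K<\infty$, and let $v=I(\sqrt a\,e^{\gamma r}\mathbf 1_{r\le0})$. This is a unit vector in $H_0$. For $u\le0$ we have $\langle v,X(u)\rangle=\sqrt a\,\hat g(\gamma)e^{\gamma u}$, so $v$ spans $H_0\ominus V$. Therefore
$$\operatorname{dist}(X(\ell),V)^2=\operatorname{dist}(X(\ell),H_0)^2+\langle v,X(\ell)\rangle^2,$$
which is (4). At $\ell=0$ this equals $a\hat g(\gamma)^2=\mathcal S(S)=e^{-K}$. ∎

Corollary 3.3 follows. Indeed, $K=0$ exactly when $\mu=P$, that is, when $\langle X(u),X(0)\rangle=e^{-\gamma|u|}$. The case $K=\infty$ is characterized by (6).

### B.3 Full Proof of Theorem 4.1

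Measuring size by $t^p$ replaces $a$ by $a/p$ and $S(\omega)$ by $pS(p\omega)$. The new family has order 1, and all the claims of Sections 4 and 5 are invariant under this change. **We therefore assume $p=1$ in the rest of the appendix.** Fix an integer $L>\gamma+1$. Let $\mathcal D$ be the space of real smooth functions with compact support in $(0,\infty)$, and write $h_\varphi(s)=\int\varphi(u)e^{su}du$.

**Lemma B.2.** *Let $W>0$ be even, with $W$ and $1/W$ polynomially bounded. Then*
$$\inf\Big\{\int|h_\varphi(s)|^2W\,d\omega:\ \varphi\in\mathcal D,\ \int\varphi=1\Big\}\le\mathcal S(W).$$

*Proof.* Let $\varphi_0(u)=L^ju^{j-1}e^{-Lu}/\Gamma(j)$ on $u>0$, so that $h_{\varphi_0}(s)=(1-s/L)^{-j}$. For a large integer $j$, the weight $W_0=|h_{\varphi_0}|^2W$ is integrable. By (5), $\mathcal S(W_0)=\mathcal S(W)$.

Apply Theorem 3.2, with $T=1$, to the spectrum proportional to $W_0$. By (6) and (7), there are sizes $t_i\le1$ and weights summing to one for which $\int|\sum_iw_it_i^{-s}|^2W_0\,d\omega$ is arbitrarily close to $\mathcal S(W)$. This integral equals $\int|h_\varphi|^2W\,d\omega$ for $\varphi(u)=\sum_iw_i\varphi_0(u+\log t_i)$, and $\int\varphi=1$.

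The function $e^{\gamma u}\varphi(u)$ vanishes for $u<0$ and lies in the $L^2$ Sobolev space of order $j-1$. Translating, mollifying and cutting off approximates it in that norm by elements of $\mathcal D$. For large $j$, both $\int|h_\varphi|^2W\,d\omega$ and $\int\varphi$ are continuous under this approximation. Renormalizing completes the proof. ∎

**Lemma B.3.** *Let $A$ be real and continuous on $(0,\infty)$. Suppose $M(s)=\int_0^\infty A(\zeta)\zeta^{-s-1}d\zeta$ converges absolutely on $\operatorname{Re}s=\gamma$, and*
$$\|A\|_*^2:=\frac1{4\pi^2}\int\frac{|M(s)|^2}{S(\omega)}\,d\omega<\infty.$$
*Then there is a vector $v$ with $\|v\|\le\|A\|_*$ and $\langle v,\xi_t\rangle=A(1/t)$ for all $t$.*

*Proof.* By Cauchy–Schwarz, $M$ is integrable. Mellin inversion gives $\sum_jw_jA(1/t_j)=\frac1{2\pi}\int MF\,d\omega$. By (7), this is at most $\|A\|_*\|\sum_jw_j\xi_{t_j}\|$ in absolute value. Now apply the Riesz representation theorem. ∎

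**The Blaschke product.** By scaling, assume $\sum_jt_j=1/2$. Set
$$b(\zeta)=\prod_j\frac{1-t_j\zeta}{1+t_j\zeta}.$$
The following facts hold uniformly in the sizes, even if some are repeated.

- **(b1)** We have $|b|\le1$ on $\operatorname{Re}\zeta\ge0$. On the disc $|\zeta|\le1$ and on the strip $0\le\operatorname{Re}\zeta\le1$, we have $1/3\le|b|\le3$. This follows from $(1+t)/(1-t)\le3^{2t}$ for $0\le t\le1/2$.
- **(b2)** Each derivative of $y\mapsto b(iy)^{\pm1}$ is bounded. Indeed $b(iy)=\exp(-2i\sum_j\arctan t_jy)$, and for $r\ge1$ the $r$-th derivative of the phase is at most $C_r\sum_jt_j^r\le C_r$ in absolute value.
- **(b3)** If $\max_jt_j\to0$, then $b(\zeta)\to e^{-\zeta}$ locally uniformly.

For $\chi\in\mathcal D$, let $\hat\chi(\zeta)=\int\chi(x)e^{-x\zeta}dx$. This function is entire. It and its derivatives decay faster than any power of $|\zeta|$ on $\operatorname{Re}\zeta\ge0$.

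Call a function $f$ on $(0,\infty)$ *tame* if $|(y\partial_y)^rf(y)|\le C_r\min(y,1/y)^{\epsilon}$ for some $\epsilon>0$ and all $r\ge0$, with constants independent of the sizes. For tame $f$, integration by parts in $\log y$ gives
$$\Big|\int_0^\infty f(y)\,y^{\pm i\omega}\frac{dy}y\Big|\le C_r(1+|\omega|)^{-r}\qquad\text{for all }r.\tag{8}$$
In the next two propositions, constants may depend on $\chi$ but not on the sizes.

**Proposition B.4 (Weights).** *For distinct sizes and $\chi\in\mathcal D$, set*
$$w_j=2\hat\chi(1/t_j)\prod_{i\ne j}\frac{t_j+t_i}{t_j-t_i},\qquad F_\chi(s)=\sum_jw_jt_j^{-s}.$$

1. *On $\operatorname{Re}s=\gamma$, we have $|F_\chi(s)|\le C_r(1+|\omega|)^{-r}e^{\pi|\omega|/2}$ for all $r$.*
2. *There is a fixed $\chi\in\mathcal D$ such that $F_\chi(0)\ge1/2$ for every pool.*
3. *For each $\varphi\in\mathcal D$ there is $\chi\in\mathcal D$ such that $F_\chi(s)\to\Gamma(L)h_\varphi(s)/\Gamma(L-s)$ pointwise on $\operatorname{Re}s\le\gamma$, as $\max_jt_j\to0$.*

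*Proof.* The poles $1/t_j$ of $1/b$ lie in $[2,\infty)$. Closing the contour to the right shows that, for every $s$,
$$F_\chi(s)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\zeta^{s-1}\frac{\hat\chi(\zeta)}{b(\zeta)}\,d\zeta.\tag{9}$$

(1) Since $\gamma>0$, we may move the contour to the imaginary axis:
$$F_\chi(s)=\frac1{2\pi i}\sum_\pm\pm e^{\pm i\pi s/2}\int_0^\infty y^{s-1}\frac{\hat\chi(\pm iy)}{b(\pm iy)}\,dy.$$
The functions $y^\gamma\hat\chi(\pm iy)/b(\pm iy)$ are tame by (b2). Apply (8).

(2) By (b1), Cauchy–Schwarz and Plancherel, the right side of (9) at $s=0$ is a linear functional of $\chi\in L^2(0,\infty)$ with norm at most 3. Evaluate it at $\chi_0(x)=e^{-x}$, for which $\hat\chi_0=1/(1+\zeta)$. Closing the contour to the left picks up the poles $0$ and $-1$, and gives $1-b(1)\ge1-e^{-1}$. So any $\chi\in\mathcal D$ with $\|\chi-\chi_0\|_2\le1/30$ works.

(3) By (b1), (b3) and dominated convergence, we may replace $1/b$ by $e^\zeta$ in the limit of (9). The Laplace transform of $\chi^{(L-1)}$ is $\zeta^{L-1}\hat\chi$. The inverse Laplace transform of $\zeta^{s-L}$ is $x_+^{L-s-1}/\Gamma(L-s)$. Hence the limit equals
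$$\frac1{\Gamma(L-s)}\int_0^1\chi^{(L-1)}(x)(1-x)^{L-1-s}dx.$$
Choose $\chi$ so that $\chi^{(L-1)}(x)=\Gamma(L)(1-x)^{-L}\varphi(-\log(1-x))$ on $(0,1)$. To construct it, integrate $L-1$ times from $0$ and cut off beyond $1$. The substitution $u=-\log(1-x)$ gives the claim. ∎

**Proposition B.5 (Certificates).** *Allow repeated sizes, and take $\chi\in\mathcal D$ with $\int\chi=1$. Let $Q_x$ be the Taylor polynomial of degree $L-1$ of $e^{x\zeta}/b(\zeta)$ at $\zeta=0$. Set*
$$G(\zeta)=\int\chi(x)e^{-x\zeta}Q_x(\zeta)\,dx,\qquad A=1-bG,$$
*and let $M$ be as in Lemma B.3.*

1. *We have $A(1/t_j)=1$ for all $j$, and $|G(\zeta)|\le C/(1+\zeta)$ for $\zeta\ge0$.*
2. *On $\operatorname{Re}s=\gamma$, we have $|M(s)|\le C_r(1+|\omega|)^{-r}e^{-\pi|\omega|/2}$ for all $r$. In particular, $\|A\|_*\le C$.*
3. *As $\max_jt_j\to0$, we have $M(s)\to\Gamma(L-s)h_\varphi(s)/(s\Gamma(L))$, where $\varphi(u)=e^u\chi(e^u-1)$.*

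*Proof.* By (b1) and Cauchy's estimates, the Taylor coefficients of $1/b$ are bounded. So $G$ is a linear combination, with bounded coefficients, of the functions $\zeta^i\hat\chi^{(j)}(\zeta)$ with $i,j<L$. Hence $G$ and its derivatives decay rapidly on $\operatorname{Re}\zeta\ge0$, uniformly in the sizes. Since $b(1/t_j)=0$, part (1) follows.

(2) The function $A$ is analytic and uniformly bounded on the closed unit disc and the closed right half-plane. It vanishes to order $L$ at $0$, because $b\,e^{-x\zeta}Q_x=1+O(\zeta^L)$. Since $0<\gamma<L$, we may rotate the integral defining $M$ onto either half of the imaginary axis:
$$M(s)=e^{\mp i\pi s/2}\int_0^\infty A(\pm iy)\,y^{-s-1}dy.$$
Choose the sign for which the prefactor has modulus $e^{-\pi|\omega|/2}$. The functions $y^{-\gamma}A(\pm iy)$ are tame, by Cauchy's estimates for $y\le1/2$ and by (b2) for $y\ge1/2$. Apply (8).

(3) By (b3), $A(\zeta)\to\int\chi(x)E((1+x)\zeta)\,dx$, where $E(z)=1-e^{-z}\sum_{i<L}z^i/i!$. Since $E'(z)=z^{L-1}e^{-z}/\Gamma(L)$, integration by parts gives
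$$\int_0^\infty E(z)z^{-s-1}dz=\frac{\Gamma(L-s)}{s\Gamma(L)}.$$
Also $\int\chi(x)(1+x)^sdx=h_\varphi(s)$. The bound $|A(\zeta)|\le C\min(\zeta^L,1)$ justifies passing to the limit in $M$. ∎

**Proof of Theorem 4.1.** Take $\chi$ from Proposition B.4(2), and divide the weights by their sum $F_\chi(0)$. By (7) and Proposition B.4(1),
$$R^*\le4\int|F_\chi|^2S\,d\omega\le C.$$
Lemma B.3 and Proposition B.5 give a vector $v$ with $\langle v,\xi_{t_j}\rangle=1$ for all $j$. Every affine combination $\xi$ of the errors then satisfies $1=\langle v,\xi\rangle\le\|A\|_*\|\xi\|$. So $R^*\ge\|A\|_*^{-2}\ge c$. Undoing the normalization proves the first claim.

For the limit, put $W=S\,\Gamma(L)^2/|\Gamma(L-s)|^2$. By Stirling's formula, $W$ and $1/W$ are polynomially bounded. Let $\varphi\in\mathcal D$ have integral one. Part (3) of each proposition, with dominated convergence, gives
$$\limsup R^*\le\int|h_\varphi|^2W\,d\omega,\qquad\liminf R^*\ge4\pi^2\Big(\int\frac{|h_\varphi|^2}{|s|^2W}\,d\omega\Big)^{-1}.$$
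Optimize each bound separately using Lemma B.2. Since $\int\log|s|^2dP=\log(4\gamma^2)$,
$$\mathcal S\big(1/(|s|^2W)\big)=4\pi^2/\mathcal S(W).$$
The two bounds therefore agree, and $R^*\to\mathcal S(W)$.

It remains to evaluate $\mathcal S(W)$. Gradient flow has correlation $\cosh(u/2)^{-a}$, so $S_{a,1}=2^a|\Gamma(s)|^2/(2\pi\Gamma(a))$. On the line $\operatorname{Re}s=\gamma$ we have $|\Gamma(s)|=|\Gamma(a-s)|$. Thus
$$W=\frac{2^a\Gamma(a)}{2\pi}\cdot\frac S{S_{a,1}}\cdot|f(s)|^2,\qquad f(s)=\frac{\Gamma(L)\,\Gamma(a-s)}{\Gamma(a)\,\Gamma(L-s)}.$$
Formula (5) applies to $f$, and $f(0)=1$. Hence $\mathcal S(W)=2^a\,\Gamma(a+1)\exp\int\log(S/S_{a,1})\,dP$. Since $\|t\|_1=1/2$, this is the stated limit. ∎

### B.4 Full Proof of Theorem 4.2

For the upper bound, take $J+2$ sizes in $[T/2,T]$, including $T$. The orientation vanishes below the smallest size and is constant between consecutive sizes, so it changes sign at most $J$ times. Apply Theorem 4.1.

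For the lower bound, place a point $\tau_i$ at each sign change of $m$. Add one or two copies of $T$ so that
$$m(t)\prod_i\frac{t-\tau_i}{t+\tau_i}\le0\quad\text{on }(0,T).$$
Then $\sum_i\tau_i\le(J+2)T$. Rescale so that $\sum_i\tau_i=1/2$, and form $b$ from the $\tau_i$. The product above is $b(1/t)$.

Fix a nonzero $\chi\ge0$ in $\mathcal D$, and put
$$A(\zeta)=\int_0^\zeta b(z)z^{L-1}\hat\chi(z)\,dz.$$
Integration by parts gives $M(s)=s^{-1}\int_0^\infty b(\zeta)\zeta^L\hat\chi(\zeta)\,\zeta^{-s-1}d\zeta$. The rotation argument of Proposition B.5(2) applies to $b\,\zeta^L\hat\chi$, so $\|A\|_*\le C$.

Let $v$ be the vector from Lemma B.3, and let $\Psi(t)=\langle v,\xi_t\rangle=A(1/t)$. The derivative $\Psi'(t)$ has the sign of $-b(1/t)$, so $m\Psi'\ge0$. The final error $\xi$ of the schedule therefore satisfies
$$\langle v,\xi\rangle=\Psi(T)+\int_0^Tm(t)\Psi'(t)\,dt\ge A(1/T).$$
Now $1/T\ge2$, $b\ge0$ on $[0,1/T]$, and $b\ge1/3$ on $[0,1]$. So $A(1/T)\ge c$, and hence $\|\xi\|^2\ge c$. Undoing the rescaling gives $\|\xi\|^2\ge c\,((J+2)T)^{-a}$. ∎

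### B.5 Full Proof of Theorem 4.3

**Lemma B.6.** *For every integer $N\ge1$:*

1. *The sizes $t_j=T(N+j)/(2N)$, $1\le j\le N$, admit weights with $\sum_jw_j=1$, $\sum_j|w_j|\le C^N$ and $\|\sum_jw_j\xi_{t_j}\|^2\le CR_TN^{-a}$.*
2. *There is a vector $v$ with $\|v\|^2\le CN^a/R_T$, $\langle v,\xi_T\rangle=1$, and $|\langle v,\xi_t\rangle-1|\le C2^{-N}$ for all $t\le T$.*

*Proof.* (1) Use the weights from the uniform upper bound in Theorem 4.1. The sizes sum to at least $NT/2$, and
$$|w_j|\le C\,\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}\le C\,\frac{(8N)^{N-1}}{(N-1)!}\le C(8e)^N.$$

(2) Take $N$ copies of each size $T2^{-i}$, $0\le i\le N$. Their sum is at most $2NT$. Proposition B.5 and Lemma B.3 give a vector $v$ with the stated norm and with $\langle v,\xi_T\rangle=1$. In the normalized units, $T\le1/2$ and $1-\langle v,\xi_t\rangle=b(1/t)G(1/t)$.

If $T2^{-N}\le t\le T$, some chosen size is within a factor 2 of $t$, so $|b(1/t)|\le3^{-N}$. If $t<T2^{-N}$, then $|G(1/t)|\le Ct\le C2^{-N}$. ∎

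**Proof of Theorem 4.3.** For the upper bound, let $N=\max\{1,\lfloor c\log k\rfloor\}$ with $c$ small. Take $\lfloor k/N\rfloor$ models of each size in Lemma B.6(1), and split each weight evenly among them. The $\nu_j$ add at most $C^N\sigma^2R_T/k\le C\sigma^2R_Tk^{-1/2}$ to the risk $CR_TN^{-a}$.

For the lower bound, let $w$ be weights summing to one, and let $R$ be the resulting risk. By orthogonality, $R\ge\|\sum_jw_j\xi_{t_j}\|^2$ and $R\ge\sigma^2R_T\|w\|_1^2/k$. With $v$ from Lemma B.6(2),
$$1\le\Big\langle v,\sum_jw_j\xi_{t_j}\Big\rangle+C2^{-N}\|w\|_1\le C\sqrt{R/R_T}\,\big(N^{a/2}+2^{-N}\sqrt k/\sigma\big).$$
Take $N=\lceil\log_2k\rceil$. ∎

### B.6 Full Proof of Theorem 5.1

**Upper bound.** Use the sizes and weights of Lemma B.6(1) with $N=k$. Set $m_j=\sum_{i\ge j}w_i/\alpha_i-1$. Since $\theta_0=0$, summation by parts gives
$$\theta_k+\sum_{j=1}^km_j(\theta_j-\theta_{j-1})=\sum_j\frac{w_j}{\alpha_j}\theta_j=\theta^*+\bar\xi,\qquad\bar\xi=\sum_jw_j\xi_j.$$
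Because $\alpha_j^{-2}\le1+2^a$, we have $|m_j|\le C^k$.

For each $j$, take $n'=\lfloor n/k\rfloor$ steps on teachers $j$ and $j-1$, with step size $\sqrt{2\pi}\,|m_j|/n'$. Teacher $j$ is chosen if $m_j>0$ and rejected otherwise. We have $\mathbb E[y_jx]=\theta_j/\sqrt{2\pi}$ and $\mathbb E\|(y_j-y_{j-1})x\|^2\le d$. The increments are independent, so the output is $\theta^*+\bar\xi+z$ with
$$\mathbb E\|z\|^2\le2\pi d\sum_jm_j^2/n'\le C_1^k\,d/n.$$
Take the constant in the sample size condition large compared with $C_1$. Markov's inequality then gives $\|z\|^2\le R_Tk^{-a}/4\le1/4$ with probability at least $1-\delta$. On this event,
$$R\le\frac{(\|\bar\xi\|+\|z\|)^2}{(1-\|z\|)^2}\le CR_Tk^{-a}.$$

**Lower bound.** Fix one realization inside a subspace $E\subset\mathbb R^d$ of dimension $k+1$. There is a vector $v\in\operatorname{span}\{\xi_j\}$ with
$$\langle v,\xi_k\rangle=1,\qquad|\langle v,\xi_j\rangle-1|\le\varepsilon,\qquad\|v\|^2\le CN^a/R_T$$
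in each of two cases:

- $N=k$ and $\varepsilon=0$, by Proposition B.5 and Lemma B.3;
- $N=\lceil C_2\log(2+n/d)\rceil$ and $\varepsilon=C2^{-N}$, by Lemma B.6(2), where $C_2$ is a large constant.

In both cases we project the vector obtained there onto the span of the pool's errors. It suffices to prove $R\ge cR_TN^{-a}$ in each case.

Let $\Delta=(1+\|v\|^2)^{-1/2}$, and let $u=\Delta(\theta^*-v)$, a unit vector. Then $\langle u,\theta^*\rangle=\Delta$. The numbers
$$\varepsilon_j:=\langle u,\theta_j\rangle=\Delta\alpha_j(1-\langle v,\xi_j\rangle)$$
satisfy $|\varepsilon_j|\le\varepsilon<1$ and $\varepsilon_k=0$.

Put $E'=E\cap u^\perp$. For a unit vector $z\perp E'$, the map $\theta\mapsto\theta+\langle u,\theta\rangle(z-u)$ is an isometry on $E$. It produces another realization with the same student. In that realization teacher $j$ is $\theta_j'+\varepsilon_jz$, where $\theta_j'\in E'$ does not depend on $z$.

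The orthogonal complement of $E'$ has dimension $d-k\ge d/2+1$. By the standard packing bound, it contains a set $\mathcal Z$ of at least $\max\{4,e^{cd}\}$ unit vectors at mutual distance at least 1. The corresponding targets make pairwise angles of at least $\Delta$. Draw $z$ uniformly from $\mathcal Z$.

A queried label differs from $\mathbf 1\{\langle\theta_j',x\rangle\ge0\}$ with probability $\arcsin|\varepsilon_j|/\pi\le\varepsilon/2$, and the constant teacher reveals nothing. The learner's observations are determined by its own randomness, the inputs, and the $2n$ indicators of these differences. The first two are independent of $z$. Writing $h_2$ for binary entropy, the mutual information between $z$ and the observations is therefore at most
$$2n\,h_2(\varepsilon/2)\le Cn\sqrt\varepsilon\le\tfrac16\log|\mathcal Z|,$$
provided $C_2$ is large enough.

By Fano's inequality, any estimate of $z$ fails with probability at least $1-\frac16-\frac12=\frac13$. An output at angle less than $\Delta/2$ from the target would identify $z$. So for some $z\in\mathcal Z$, with probability at least $1/3$,
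$$R\ge\tan^2(\Delta/2)\ge\Delta^2/4\ge c\,R_TN^{-a},$$
where the last step uses $R_T\le1$. ∎
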